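# WORST-CASE PERFORMANCE OF AOR-LIKE AND SSOR-LIKE MULTISPLITTING PRECONDITIONERS WITH PREWEIGHTING

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $A=D-F$ be an $H$-matrix of order $n$ with diagonal part $D$, and let $\alpha=\rho(|D|^{-1}|F|)$. We study AOR-like and SSOR-like multisplitting preconditioners with preweighting on $\ell\ge2$ processors, with $\omega<2/(1+\alpha)$ and blocks of order at most $3n/(2\ell)$. For $1-\alpha\le\min\{10^{-6},1/\ln\ell\}$, we first construct dense symmetric $M$-matrices showing that no choice of partition, ordering, parameters and Krylov subspace method has a worst-case convergence rate of larger order than $((1-\alpha)/\ln\ell)^{1/4}$ per application. Next, for every $H$-matrix with $n\ge2\ell$, we show that a minimum weight partition with exact block solves keeps all but $O(\ell)$ eigenvalues of the iteration matrix at least $c\sqrt{(1-\alpha)/\ln\ell}$ inside the unit circle. Lastly, we deduce that the fourth-root rate is attained for all symmetric positive definite $H$-matrices. The costs of partitioning and of the block solves are not counted.

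## 1. Introduction

We ask how fast multisplitting methods with preweighting can solve

$$Ax=b,\qquad x,b\in\mathbb R^n, \tag{1}$$

when $A$ is an $H$-matrix and the unknowns may be assigned to the processors in the best possible way.

Inequalities and absolute values of vectors and matrices are taken entrywise. We write $\mathbf 1$ for the vector of ones, $\rho(\cdot)$ for the spectral radius, $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_F$ for the Frobenius norm. If $A$ is symmetric positive definite, then $\|x\|_A^2=x^TAx$. Eigenvalues are counted with algebraic multiplicity, and $\Pi_J$ is the set of polynomials $p$ of degree at most $J$ with $p(0)=1$.

Let $A=D-F$, where $D=\operatorname{diag}(A)$ is nonsingular, and let $\alpha=\rho(|D|^{-1}|F|)$. Then $A$ is an *$H$-matrix* if $\alpha<1$, and an *$M$-matrix* if in addition $D\ge0$ and $F\ge0$.

We need two known results. The first is hypercontractivity of the heat semigroup on the circle, extended to the torus by the usual tensorization. The second follows from the Hille–Hardy formula for Laguerre polynomials.

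**Lemma 1.1** ([14]). *Give $(\mathbb R/2\pi\mathbb Z)^d$ its uniform probability measure. If $s>0$ and $p=1+e^{-2s}$, then*
$$\sum_{\xi\in\mathbb Z^d}e^{-2s\|\xi\|^2}|\hat f(\xi)|^2\le\|f\|_{L^p}^2.$$

**Lemma 1.2** (see [12, Section 5.1]). *Let $Z,Z'$ be jointly circular standard complex Gaussian variables with $\mathbb E Z\bar Z'=\varrho$. Then the correlation coefficient between square integrable functions of $|Z|^2$ and of $|Z'|^2$ is at most $|\varrho|^2$.*

The special multisplitting considered here is due to White [15]; see also Frommer and Mayer [2]. Han and Yun [5] proved that its AOR-like and SSOR-like versions converge for $\omega<2/(1+\alpha)$, and they recommended the SOR-like version as a preconditioner. For $M$-matrices and $\omega\le1$, they showed that the AOR-like version is at least as fast as the relaxed Jacobi method. These results hold for every partition, so they do not say how much a good partition can gain.

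For elliptic problems with regular subdomains, such gains are known from Schwarz theory [1]. For general positive definite matrices, Vecharynski, Saad and Sosonkina [13] proposed a partitioning algorithm that uses the matrix entries, and supported it by experiments. We know of no earlier matching worst-case bounds over all balanced partitions.

The closest mathematical results are the higher-order Cheeger inequalities [10, 11] and their versions for Steklov eigenvalues [6], which concern self-adjoint operators. From [10, 11] we take the ideas of Gaussian rounding and of using noise graphs as extremal examples.

Section 2 contains the lower bounds. Section 3 gives an eigenvalue bound for minimum weight partitions with exact block solves. Section 4 applies it to Krylov subspace methods and obtains the matching upper bound in the symmetric positive definite case. Section 5 records what remains open.

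## 2. Lower bounds for multisplitting methods with preweighting

After an arbitrary symmetric permutation, partition $A$ into $(\ell+1)\times(\ell+1)$ blocks, with square diagonal blocks $A_k$ and off-diagonal blocks $-C_{ij}$. Empty blocks are allowed. Write $A_k=D_k-L_k-V_k$, where $D_k=\operatorname{diag}(A_k)$, $L_k$ is strictly lower triangular, and $|L_k|+|V_k|=|D_k-A_k|$. The AOR-like and SSOR-like splittings of [5] use, respectively,

$$B_k=\frac1\omega(D_k-\gamma L_k),\qquad B_k=\frac{1}{\omega(2-\omega)}(D_k-\omega L_k)D_k^{-1}(D_k-\omega V_k). \tag{2}$$

The first is called SOR-like when $\gamma=\omega$. The second gives the exact block solve $B_k=A_k$ when $\omega=1$ and $L_k=0$.

Let $B$, $L$, $V$ be the block diagonal matrices formed from the $B_k$, $L_k$, $V_k$. For $k\le\ell$, let $M_k$ be $B$ with $-C_{\ell+1,k}$ inserted in block position $(\ell+1,k)$. Let $E_k$ equal $I$ on block $k$, $e_kI$ on block $\ell+1$, and zero elsewhere, where $e_k\ge0$ and $\sum e_k=1$. The method is $x_{i+1}=x_i+G_0(b-Ax_i)$, with

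$$G_0=\sum_{k=1}^{\ell}M_k^{-1}E_k=(B-R)^{-1},\qquad H_0=I-G_0A. \tag{3}$$

Here $R$ has last block row $(C_{\ell+1,1},\dots,C_{\ell+1,\ell},0)$ and is zero elsewhere.

The $s$-step preconditioner of [5] is $P_s=\sum_{i<s}H_0^iG_0$. Suppose that CG, GMRES or BiCGSTAB is run with any $P_s$ and initial error $y$. After $J$ applications of $G_0$, the error is $p(G_0A)y$ for some $p\in\Pi_J$. We will bound all these errors from below at once.

**Definition 2.1.** A multisplitting (3) is *admissible* if it is AOR-like with $0<\gamma\le\omega<2$, or SSOR-like with $0<\omega<2/(1+\alpha)$.

**Example 2.2.** Fix $0<\alpha<1$, put $\zeta=\ln(1/\alpha)$, and let $m$ be a large integer. Split the coordinates of the torus $(\mathbb R/2\pi\mathbb Z)^{m^3}$ into groups $\mathcal T_1,\dots,\mathcal T_m$ of size $m^2$. Let $g$ have independent centered normal coordinates, with variance $2\ln(m/(\alpha h))\ge2\zeta$ in group $\mathcal T_h$. Let $X$ be uniform on the torus and independent of $g$.

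Divide the torus into $n=m^{m^3}$ cubes $Q_i$ of side $2\pi/m$, indexed by $i\in(\mathbb Z/m\mathbb Z)^{m^3}$, and put

$$W_{ij}=\Pr(X+g\in Q_j\mid X\in Q_i).$$

The matrix $W$ is positive, symmetric and stochastic. Each row is a product of one-dimensional distributions of the differences $j_t-i_t$. Wrapped normal densities of variance at least $2\zeta$ are uniformly bounded, so these distributions have atoms at most $c_0/m$, where $c_0$ depends only on $\alpha$. In particular, the common diagonal entry $w_0$ of $W$ is at most $1-\alpha$ for large $m$. Define

$$F=\frac{\alpha}{1-w_0}(W-w_0I),\qquad A=I-F.$$

Then $0\le F\le W$ and $F\mathbf 1=\alpha\mathbf 1$. Thus $A$ is a symmetric $M$-matrix with $\rho(F)=\alpha$.

In the rest of this section, $A$ is this matrix. The symbols $O(\cdot)$ and $o(1)$ refer to $m\to\infty$ and are uniform over all admissible multisplittings, including all partitions and orderings.

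We first show that every balanced partition cuts substantial weight. Subdividing one long Gaussian step is an idea of Kindler and O'Donnell [9].

**Lemma 2.3.** *Let $0<\beta\le3/4$, $\Lambda=\ln(1/\beta)$ and $\zeta\Lambda\le2$. Assume that all $\ell+1$ blocks have order at most $\beta n$. Then the fraction $\phi$ of $\sum_{i,j}F_{ij}$ lying outside the diagonal blocks satisfies $\phi\ge\frac18\sqrt{\zeta\Lambda}$.*

*Proof.* Let $N=\lceil(2\zeta\Lambda)^{-1/2}\rceil\le2(2\zeta\Lambda)^{-1/2}$. Every coordinate of $Ng$ has variance at least $1/\Lambda$. Let $\Omega$ be the union of the cubes in one block, and let $|\Omega|$ be its measure. Parseval's identity and Lemma 1.1 with $s=1/(4\Lambda)$ give

$$\Pr(X\in\Omega,\ X+Ng\in\Omega)\le|\Omega|^{1+\tanh s}\le|\Omega|e^{-\Lambda\tanh s}\le|\Omega|e^{-1/5},$$

where the last step uses $\Lambda\ge\ln(4/3)$. Hence $X$ and $X+Ng$ lie in different blocks with probability at least $0.18$.

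Each pair $(X+ig,X+(i+1)g)$ has the law of $(X,X+g)$. By the union bound, $X$ and $X+g$ lie in different blocks with probability at least $0.18/N\ge\frac18\sqrt{\zeta\Lambda}$. This probability equals $(1-w_0)\phi$. □

To treat both splittings in (2) together, set

$$(\tau,F_1,F_2,F_3)=\begin{cases}(\omega,\ \gamma L,\ 0,\ \omega R)&\text{(AOR-like)},\\ (\omega(2-\omega),\ \omega L,\ \omega V,\ \omega(2-\omega)R)&\text{(SSOR-like)}.\end{cases}$$

The $F_i$ are nonnegative, and $F_1+F_2+F_3\le\bar\omega F$ with $\bar\omega=\max\{1,\omega\}<2$. For $0\le\mu\le1$ let

$$M(\mu)=(I-\mu F_1)(I-\mu F_2)-\mu F_3,\qquad S(\mu)=M(\mu)^{-1}(I-\mu F).$$

Then $G_0A=\tau S$, where $S=S(1)$. The next lemma says that a direct sum of copies of $S$ approximately contains every $S(\mu)$ with $\mu\le\alpha$, whatever the partition and ordering are.

**Lemma 2.4.** *Let $\Theta_t$ be the diagonal matrix with entries $f_t(i)=\exp(2\pi\sqrt{-1}\,i_t/m)$. For each $\mu\in[0,\alpha]$ there is a group $\mathcal T_h$ such that the isometry $Ux=m^{-1}(\Theta_tx)_{t\in\mathcal T_h}$ satisfies*
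$$\|(I\otimes S)U-US(\mu)\|=O(1/m).$$
*Moreover, $\|S\|=O(1)$.*

*Proof.* Choose $h$ with $|\mu-\alpha h/m|\le1/m$. For $t\in\mathcal T_h$ we have $\mathbb E\exp(\sqrt{-1}\,g_t)=\alpha h/m$. Rounding to cubes changes an increment by less than $2\pi/m$. Therefore $Wf_t=\mu_hf_t$ with $|\mu_h-\alpha h/m|\le2\pi/m$.

Fix a row $i$. Under the distribution $(W_{ij})_j$, the functions $j\mapsto f_t(j)-\mu_hf_t(i)$, $t\in\mathcal T_h$, are independent, with mean zero and variance at most one. For any matrix $K$ with $|K|\le W$, Bessel's inequality gives

$$\sum_{t\in\mathcal T_h}\Big|\sum_jK_{ij}x_j\big(f_t(j)-\mu_hf_t(i)\big)\Big|^2\le\sum_jW_{ij}|x_j|^2.$$

Summing over $i$ yields $\|(I\otimes K)U-\mu_hUK\|\le1/m$. Since $\|K\|\le1$,

$$\|(I\otimes K)U-U(\mu K)\|\le9/m. \tag{4}$$

Next, $\|M(\mu)^{-1}\|=O(1)$ uniformly on $[0,1]$. In the AOR-like case, $K=F_1+F_3$ is strictly lower triangular and $0\le K+K^T\le2F$. Hence $x^TM(\mu)x\ge(1-\alpha)\|x\|^2$ for real $x$. In the SSOR-like case, $\|F_1\|,\|F_2\|\le2\alpha/(1+\alpha)<1$, so $\tilde B=(I-\mu F_1)(I-\mu F_2)$ has a bounded inverse. The block structure then gives $M(\mu)^{-1}=\tilde B^{-1}+\mu\tilde B^{-1}F_3\tilde B^{-1}$.

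Write $K\sim K'$ if $\|(I\otimes K)U-UK'\|=O(1/m)$. Among uniformly bounded matrices this relation is preserved by sums and products. It is also preserved by inversion when both inverses are bounded, because

$$(I\otimes K^{-1})U-UK'^{-1}=(I\otimes K^{-1})\big(UK'-(I\otimes K)U\big)K'^{-1}.$$

By (4), $F\sim\mu F$ and $F_i\sim\mu F_i$. Hence $S\sim S(\mu)$. □

We now construct many orthogonal approximate eigenvectors of $S$, although $S$ need not be normal. The use of a Perron root beyond $\omega=1$ goes back to Kahan [8].

**Lemma 2.5.** *Fix $r\ge1$. Let $\kappa_1,\dots,\kappa_r\in(0,1/2]$, not necessarily distinct, and assume that each $\kappa=\kappa_a$ satisfies*

$$\frac1n\sum_{i,j}\sqrt{\hat K_{ij}\hat K_{ji}}\ge1-\kappa,\qquad\text{where }\hat K=\alpha\big(F-\kappa(F_1+F_2+F_3)\big). \tag{5}$$

*Then there are real orthonormal vectors $y_1,\dots,y_r$ with $\|Sy_a-\kappa_ay_a\|=o(1)$.*

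*Proof.* Suppose that $y_1,\dots,y_{a-1}$ have been found, and let $\kappa=\kappa_a$. We have

$$I-\mu F-\kappa M(\mu)=(1-\kappa)I-K(\mu),\qquad K(\mu)=\frac\mu\alpha\hat K+\kappa\mu^2F_1F_2.$$

Since $\kappa\bar\omega<1$, the matrix $\hat K$ is nonnegative with positive off-diagonal entries. If $v$ is its Perron vector, then $\rho(\hat K)=n^{-1}\sum_{i,j}\hat K_{ij}v_j/v_i$. Pairing the terms $(i,j)$ and $(j,i)$ and using (5), we get $\rho(K(\alpha))\ge\rho(\hat K)\ge1-\kappa$.

As $K(0)=0$, there is $\mu\in(0,\alpha]$ with $\rho(K(\mu))=1-\kappa$. The unit Perron vector $x$ of $K(\mu)$ satisfies $S(\mu)x=\kappa x$. By Lemma 2.4 and Markov's inequality, at least $m^2/2$ indices $t\in\mathcal T_h$ satisfy

$$\|(S-\kappa I)\Theta_tx\|=O(1/m). \tag{6}$$

We claim that the vectors $\Theta_tx$ are uniformly separated. Since $K(\mu)\le W+2W^2$, we have $x\le Wz$, where $z=2x+4Wx$ and $\|z\|\le6$. Hence $x_i^2\le\sum_jW_{ij}z_j^2$. For $t\ne t'$ let $\Omega=\{i:|f_t(i)-f_{t'}(i)|\le c_1\}$. Given $i_{t'}$, at most $c_1m+1$ values of $i_t$ lead to $\Omega$. The bound on atoms in Example 2.2 therefore gives

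$$\sum_{i\in\Omega}x_i^2\le36c_0(c_1+1/m)\le\tfrac12$$

for a small fixed $c_1>0$ and large $m$. Thus $\|(\Theta_t-\Theta_{t'})x\|\ge c_1/\sqrt2$.

The projections of the vectors $\Theta_tx$ onto the complex span of $y_1,\dots,y_{a-1}$ lie in a unit ball of fixed dimension. By the pigeonhole principle, two distinct indices satisfying (6) have projections at distance $o(1)$. For these indices, the real or the imaginary part of $(\Theta_t-\Theta_{t'})x$ has norm at least $c_1/2$. Subtract from this part its projection, and normalize. Since $S$ is real and bounded, (6) shows that the result can be taken as $y_a$. □

The following theorem is our main lower bound.

**Theorem 2.6.** *Let $J\ge1$, and let $A$ be the matrix of Example 2.2, with $m$ sufficiently large in terms of $\alpha$, $J$ and the parameter $\beta$ or $\omega_0$ below.*

(a) *Let $0<\beta\le3/4$, $\Lambda=\ln(1/\beta)$ and $1-\alpha\le\min\{1/\Lambda,\Lambda/40000\}$. For every admissible multisplitting with $\omega<2/(1+\alpha)$ and all blocks of order at most $\beta n$, there is a real unit vector $y$ such that*

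$$\min_{p\in\Pi_J}\|p(G_0A)y\|\ge\frac12\exp\left(-25J\Big(\frac{1-\alpha}{\Lambda}\Big)^{1/4}\right).$$

(b) *Let $0<\omega_0\le2-7\sqrt{1-\alpha}$. For every AOR-like multisplitting with $0<\gamma\le\omega\le\omega_0$ and blocks of any orders, there is a real unit vector $y$ such that*

$$\min_{p\in\Pi_J}\|p(G_0A)y\|\ge\frac12\exp\left(-\frac{13J\sqrt{1-\alpha}}{2-\omega_0}\right).$$

*Proof.* In each case we first verify (5) on an interval $[\kappa_-,\kappa_+]\subset(0,1/2]$ with $\kappa_-/\kappa_+\le1/2$.

For (a), take $\kappa_-=50\sqrt{(1-\alpha)/\Lambda}\le1/4$ and $\kappa_+=1/2$. The assumptions imply $1-\alpha\le1/200$, so $\zeta\le1.01(1-\alpha)$ and Lemma 2.3 applies. Put $\chi=1-\kappa\bar\omega$. Since $0\le\bar\omega-1\le1-\alpha$ and $\kappa\le1/2$, we have $\alpha(1-\kappa)\le\chi\le1-\kappa$.

We always have $\hat K\ge\alpha\chi F$. If $i$ and $j$ lie in different blocks, one of them, say $i$, is outside the last block, and then $\hat K_{ij}=\alpha F_{ij}$. So the left side of (5) is at least

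$$\alpha^2\big((1-\phi)\chi+\phi\sqrt\chi\big)\ge\alpha^2\chi^{1-\phi/2}\ge(1-\kappa)e^{-3\zeta+\kappa\phi/2}.$$

This is at least $1-\kappa$, because $6\zeta/\phi\le48\sqrt{\zeta/\Lambda}\le\kappa_-$.

For (b), take $\kappa_-=6(1-\alpha)/(2-\omega_0)$ and $\kappa_+=(2-\omega_0)/4$. The matrix $F_1+F_3\le\omega_0F$ is strictly lower triangular, so the left side of (5) is at least $\alpha^2\sqrt{1-\kappa\omega_0}$. On the chosen interval,

$$\alpha^4(1-\kappa\omega_0)-(1-\kappa)^2\ge\kappa(2-\omega_0-\kappa)-4(1-\alpha)\ge0,$$

which proves (5).

We finish with the classical choice of weights at Chebyshev points (cf. [4]). Let $\kappa_0,\dots,\kappa_J$ be the extremal points of the Chebyshev polynomial $T_J$ transplanted to $[\kappa_-,\kappa_+]$, and let $l_a$ be their Lagrange polynomials. Then

$$\Sigma:=\sum_a|l_a(0)|=T_J\Big(\frac{\kappa_++\kappa_-}{\kappa_+-\kappa_-}\Big)\le\exp\Big(\tfrac52J\sqrt{\kappa_-/\kappa_+}\Big).$$

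Put $\pi_a=|l_a(0)|/\Sigma$ and $\|p\|_\pi^2=\sum_a\pi_a|p(\kappa_a)|^2$. This defines a norm, independent of $m$, on polynomials of degree at most $J$. For $p\in\Pi_J$ we have $1=\sum_al_a(0)p(\kappa_a)\le\Sigma\|p\|_\pi$.

Take the $y_a$ from Lemma 2.5, and let $y=\sum_a\sqrt{\pi_a}\,y_a$. Since $S$ is bounded and the coefficients of $p$ are $O(\|p\|_\pi)$,

$$\Big\|p(S)y-\sum_a\sqrt{\pi_a}\,p(\kappa_a)y_a\Big\|=o(1)\|p\|_\pi$$

uniformly in $p$. Thus, for large $m$, $\|p(S)y\|\ge\frac12\|p\|_\pi\ge1/(2\Sigma)$ for every $p\in\Pi_J$. The set $\Pi_J$ is invariant under scaling of the variable, so the same bound holds for $G_0A=\tau S$. Substituting the values of $\kappa_\pm$ gives (a) and (b). □

**Corollary 2.7.** *Fix $r$. Under the assumptions of Theorem 2.6(a), if $m$ is large enough and $G_0$ is symmetric, then $H_0$ has at least $r$ eigenvalues greater than $1-100\sqrt{(1-\alpha)/\Lambda}$.*

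*Proof.* Apply Lemma 2.5 with all $\kappa_a=\kappa_-$. On a subspace of dimension $r$ we get $\|(H_0-(1-\tau\kappa_-)I)y\|_A=o(1)\|y\|_A$. Since $H_0$ is self-adjoint in the $A$-inner product, it has $r$ eigenvalues within $o(1)$ of $1-\tau\kappa_-$. Finally, $\tau\le1.01$. □

## 3. Convergence of multisplitting methods with minimum weight partitions

From now on $A$ is any $H$-matrix, possibly nonsymmetric. Fix $0<\theta\le1$, assume $n\ge q:=\ell/\theta$, and put

$$\delta=\frac{1-\alpha}2,\qquad r=\lceil8q\rceil,\qquad\varepsilon=\frac19\sqrt{\frac{1-\alpha}{4+\ln q}}\le\frac1{18}.$$

The matrix $A_\delta=(1-\delta)|D|-|F|$ is an $M$-matrix, so $v=A_\delta^{-1}\mathbf 1$ and $u=A_\delta^{-T}\mathbf 1$ are positive. Define $d_i=u_i|a_{ii}|v_i$, and $w_{ij}=u_i|a_{ij}|v_j$ for $i\ne j$. Then

$$\sum_{j\ne i}w_{ij}\le(1-\delta)d_i,\qquad\sum_{j\ne i}w_{ji}\le(1-\delta)d_i. \tag{7}$$

ALGORITHM 1: MINIMUM WEIGHT MULTISPLITTING

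1. Among all partitions of the indices into pieces of size at most $n/q$, choose one that minimizes the sum of $w_{ij}$ over pairs in different pieces.
2. Assign the pieces one at a time to a currently smallest of the first $\ell$ blocks. Leave the last block empty.
3. Take $B_k=A_k$.

Every block has order at most $n/\ell+n/q=(1+\theta)n/\ell$. Let $\Gamma$ be the set of ordered pairs of indices in different blocks, and let $\Gamma'$ consist of the other pairs with $i\ne j$. We use minimality only through the following exchange property, which resembles boundary-linkedness in graph decompositions [3].

**Lemma 3.1.** *If $f\ge0$ has at most $n/q$ nonzero components, then*
$$\sum_\Gamma w_{ij}\min\{f_i,f_j\}\le\sum_{\Gamma'}w_{ij}|f_i-f_j|.$$

*Proof.* Merging pieces only moves pairs from $\Gamma$ to $\Gamma'$, so we may use the pieces in place of the blocks. Suppose that $f$ is the indicator of a set. Making this set a new piece changes the objective by the right side minus the left side, and this change is nonnegative by minimality. For general $f$, integrate over its level sets. □

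Multiply row $i$ of $A$ by $u_i\operatorname{sgn}a_{ii}$ and column $j$ by $v_j$. This changes $H_0$ by a similarity. We may thus assume that $a_{ii}=d_i$ and $a_{ij}=-s_{ij}w_{ij}$ with $s_{ij}=\pm1$. Define matrices $X,Y$, with rows indexed by $\Gamma$, by

$$(Xx)_{ij}=\sqrt{w_{ij}}\,x_i,\qquad(Yx)_{ij}=s_{ij}\sqrt{w_{ij}}\,x_j.$$

Then $A=B-X^TY$, so $H_0$ and $T=YB^{-1}X^T$ have the same nonzero eigenvalues. Let

$$\mathcal D(x)=\sum_id_i|x_i|^2,\qquad\mathcal E(x)=\sum_{\Gamma'}w_{ij}|x_i-s_{ij}x_j|^2.$$

For a matrix argument, these forms are summed over its columns.

**Lemma 3.2.** *For every complex vector $z$ and $x=B^{-1}X^Tz$,*
$$\|z\|^2-\|Tz\|^2\ge\|z-Xx\|^2+\mathcal E(x)+2\delta\mathcal D(x).$$
*In particular, $\|T\|^2\le1-\delta$.*

*Proof.* By (7),

$$\begin{aligned}2\operatorname{Re}x^*Bx&=2\mathcal D(x)-\sum_{\Gamma'}w_{ij}(|x_i|^2+|x_j|^2)+\mathcal E(x)\\&\ge2\delta\mathcal D(x)+\|Xx\|^2+\|Yx\|^2+\mathcal E(x).\end{aligned} \tag{8}$$

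The left side equals $\|z\|^2+\|Xx\|^2-\|z-Xx\|^2$, and $Yx=Tz$. This proves the first claim. The second follows from $\|Yx\|^2\le(1-\delta)\mathcal D(x)$. □

We next need a variant of the Gaussian rounding in [11]. Let $g\in\mathbb C^r$ be a standard complex Gaussian vector, $\nu=3+\ln q$ and $p=e^{-\nu}$. For a row vector $\xi$, put

$$\varphi(\xi)=\max\{|\xi g|^2-\nu\|\xi\|^2,0\}.$$

**Lemma 3.3.** *We have $\mathbb E\varphi(\xi)=p\|\xi\|^2$ and*

$$\mathbb E\big[\varphi(\xi)1_{\{\varphi(\eta)>0\}}\big]\le p^2\|\xi\|^2+\sqrt2\,p\,|\xi\eta^*|^2\qquad(\|\eta\|=1), \tag{9}$$

$$\mathbb E|\varphi(\xi)-\varphi(\eta)|\le p\sqrt{(\nu+1)/2}\;\|\xi\pm\eta\|\,(\|\xi\|+\|\eta\|), \tag{10}$$

*where (10) holds for all $\xi,\eta$ and either sign.*

*Proof.* For $\xi\ne0$ put $Z=\xi g/\|\xi\|$. The variable $|Z|^2$ is exponential with mean one. Hence $\varphi(\xi)$ is positive with probability $p$, has mean $p\|\xi\|^2$, and has second moment $2p\|\xi\|^4$. Lemma 1.2 now gives (9).

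Write a direction as $h=c\,\xi/\|\xi\|+h'$ with $h'\perp\xi$. The derivative of $\varphi$ in this direction vanishes if $|Z|^2<\nu$. If $|Z|^2>\nu$, it equals

$$2\|\xi\|\big[(\operatorname{Re}c)(|Z|^2-\nu)+\operatorname{Re}(\bar Z\,h'g)\big].$$

Since $h'g$ is independent of $Z$, the conditional second moment of the bracket is

$$2(\operatorname{Re}c)^2+\tfrac12(\nu+1)\|h'\|^2\le\tfrac12(\nu+1)\|h\|^2.$$

So the expected modulus of the derivative is at most $2p\sqrt{(\nu+1)/2}\,\|\xi\|\|h\|$. Integrating along the segment from $\xi$ to $\mp\eta$, and using that $\varphi$ is even, gives (10). □

**Theorem 3.4.** *Let $A$ be an $H$-matrix with $n\ge q$, and use the multisplitting of Algorithm 1. Then $\rho(H_0)^2\le1-\delta$, and every complex matrix $Z$ with $r$ orthonormal columns satisfies*

$$\|T^2Z\|_F^2\le(1-4\varepsilon)r. \tag{11}$$

*Consequently, at most $r-1<8q$ singular values of $T^2$ exceed $1-2\varepsilon$, and at most $r-1$ eigenvalues $\lambda$ of $H_0$ satisfy $|\lambda|^2>1-2\varepsilon$. All other eigenvalues have modulus at most $1-\varepsilon$.*

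*Proof.* The bound on $\rho(H_0)$ follows from Lemma 3.2. Let $\Phi=B^{-1}X^TZ$ and $\Psi=B^{-1}X^TTZ$, with rows $\Phi_i$ and $\Psi_i$. Put

$$\Delta=r-\|T^2Z\|_F^2,\qquad t=\|TZ\|_F^2=\sum_\Gamma w_{ij}\|\Phi_j\|^2\ge r-\Delta.$$

Applying Lemma 3.2 to the columns of $Z$ and of $TZ=Y\Phi$ gives $\Delta\ge\mathcal E_0+2\delta\mathcal D_0$, where

$$\mathcal E_0=\sum_\Gamma w_{ij}\|\Psi_i-s_{ij}\Phi_j\|^2+\mathcal E(\Phi)+\mathcal E(\Psi),\qquad\mathcal D_0=\mathcal D(\Phi)+\mathcal D(\Psi).$$

Define the random variables $\mathcal M=\sum_\Gamma w_{ij}\varphi(\Phi_j)$ and

$$\mathcal V=\sum_\Gamma w_{ij}|\varphi(\Psi_i)-\varphi(\Phi_j)|+\sum_{\Gamma'}w_{ij}\big(|\varphi(\Phi_i)-\varphi(\Phi_j)|+|\varphi(\Psi_i)-\varphi(\Psi_j)|\big).$$

Let $N$ count the positive numbers among the $2n$ values $\varphi(\Phi_i),\varphi(\Psi_i)$, and set $f_i=\varphi(\Phi_i)+\varphi(\Psi_i)$. Then

$$\min\{f_i,f_j\}\ge\varphi(\Phi_j)-|\varphi(\Psi_i)-\varphi(\Phi_j)|.$$

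If $N\le n/q$, Lemma 3.1 therefore gives $\mathcal M\le\mathcal V$. Hence, for every outcome,

$$(1-qN/n)\,\mathcal M\le\mathcal V. \tag{12}$$

We take expectations. First, $\mathbb E\mathcal M=pt$. For a unit row vector $\eta$ we have $\sum_\Gamma w_{ij}|\Phi_j\eta^*|^2=\|TZ\eta^*\|^2\le1$. Applying (9) to each normalized nonzero row of $\Phi$ and $\Psi$ yields

$$\mathbb E[N\mathcal M]\le2n(p^2t+\sqrt2\,p).$$

By (10), the Cauchy–Schwarz inequality and (7),

$$\mathbb E\mathcal V\le p\sqrt{\frac{\nu+1}2}\cdot2\sqrt{\mathcal E_0\mathcal D_0}\le p\sqrt{\frac{\nu+1}2}\,\frac{\Delta}{\sqrt{2\delta}}=\frac{p\Delta}{9\sqrt2\,\varepsilon}.$$

Since $2qp=2e^{-3}<0.1$ and $2\sqrt2\,q\le0.354r$, (12) implies

$$0.9(r-\Delta)-0.354r\le\frac{\Delta}{9\sqrt2\,\varepsilon}.$$

Together with $\varepsilon\le1/18$, this gives $\Delta\ge4\varepsilon r$, which is (11).

For the remaining claims, take for $Z$ the first $r$ right singular vectors of $T^2$, or Schur vectors of $T$ for its $r$ eigenvalues of largest modulus. Then use $1-4\varepsilon\le(1-2\varepsilon)^2$. If $T$ has order less than $r$, these claims are trivial. □

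For $\theta=1/2$, $\ell\ge2$ and $\beta=3/(2\ell)$, Corollary 2.7 shows that, in its range of $\alpha$, no partition into $\ell$ blocks improves the order of $\varepsilon$ for exact block solves. This remains so if any fixed number of exceptional eigenvalues is allowed. The next example shows that the order $\ell$ of the number of exceptions is also necessary.

**Example 3.5.** Let $\ell\ge4$, and let $A$ be the direct sum of $\lfloor\ell/4\rfloor$ copies of the $N\times N$ matrix $I-\frac{\alpha}{N-1}(\mathbf 1\mathbf 1^T-I)$. Take any $\ell$ blocks of order at most $2n/\ell\le N/2$, with $B_k=A_k$ and an empty last block. The indicator $x$ of a summand satisfies $x^TAx=(1-\alpha)N$ and $x^TBx\ge N/2$. Thus each summand contributes an eigenvalue of $H_0$ that is at least $1-2(1-\alpha)$.

## 4. Application to a parallel preconditioner of Krylov subspace methods

Since Theorem 3.4 concerns two steps of the iteration, we use the preconditioner $P_2$, for which $P_2A=I-H_0^2$. In Theorems 4.1 and 4.2 it is built from Algorithm 1, with $n\ge q$.

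**Theorem 4.1.** *If $A$ is a symmetric positive definite $H$-matrix, then the CG iterates with preconditioner $P_2$ satisfy*
$$\|x-x_{j+r}\|_A\le2\delta^{-r}e^{-2j\sqrt{2\varepsilon}}\,\|x-x_0\|_A.$$

*Proof.* The eigenvalues of $H_0$ are real. By Theorem 3.4, those of $P_2A$ lie in $[\delta,1]$, and at most $r-1$ of them lie below $2\varepsilon$. In particular, the symmetric matrix $P_2$ is positive definite.

Annihilate each exceptional eigenvalue $z_i$ by a factor $1-z/z_i$, whose modulus on $[0,1]$ is at most $1/\delta$. Multiply by the Chebyshev polynomial in $\Pi_j$ for $[2\varepsilon,1]$, whose modulus there is at most $2e^{-2j\sqrt{2\varepsilon}}$. The optimality of CG gives the result. □

For nonsymmetric matrices, eigenvalues alone do not bound the residual. We use the singular values instead, following the determinant approach of Hyvönen and Nevanlinna [7]. Let $\|y\|_*^2=\sum_iu_iy_i^2/(|a_{ii}|v_i)$, where the $a_{ii}$ are those of the original system.

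**Theorem 4.2.** *If $A$ is an $H$-matrix, then GMRES with right preconditioner $P_2$, minimizing the residual in $\|\cdot\|_*$, satisfies*
$$\|b-Ax_j\|_*\le\varepsilon^{-2}(3/\delta)^r(1+\varepsilon)^{-j}\,\|b-Ax_0\|_*.$$

*Proof.* Let $Q=T^2$. Truncating its singular values at $1-2\varepsilon$ gives $Q=Q_0+Q_1$, where $\|Q_0\|\le1-2\varepsilon$, $\|Q_1\|\le2\varepsilon$ and $\operatorname{rank}Q_1\le r-1$. For $|z|\le1+\varepsilon$ define

$$K(z)=z(I-zQ_0)^{-1}Q_1,\qquad\psi(z)=\det(I-K(z)),$$
$$\Xi(z)=\operatorname{adj}(I-K(z))\,(I-zQ_0)^{-1}.$$

Here $\|K(z)\|\le2$, and at most $r-1$ singular values of $I-K(z)$ exceed one. Thus $\Xi$ is analytic and $\|\Xi(z)\|\le3^{r-1}/\varepsilon$.

For $|z|\le1$ we have $\Xi(z)=\psi(z)(I-zQ)^{-1}$. So the $i$th Taylor coefficient $\Xi_i$ is a real polynomial in $Q$ of degree at most $i$. By Cauchy's estimate, $\|\Xi_i\|\le3^{r-1}\varepsilon^{-1}(1+\varepsilon)^{-i}$. Since $\|Q\|\le1-\delta$, we also have

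$$|\psi(1)|^{-1}=|\det(I+(I-Q)^{-1}Q_1)|\le(1+2\varepsilon/\delta)^{r-1}\le\delta^{1-r}.$$

Therefore some $p\in\Pi_j$ satisfies

$$p(Q)=I-\frac{I-Q}{\psi(1)}\sum_{i<j}\Xi_i=\frac{I-Q}{\psi(1)}\sum_{i\ge j}\Xi_i,$$

and so $\|p(Q)\|\le2\varepsilon^{-2}(3/\delta)^{r-1}(1+\varepsilon)^{1-j}$.

In the scaled system of Section 3, the residual norm is $\|D^{-1/2}\cdot\|$. Put $C=X^TYB^{-1}$. Then $AP_2=I-C^2$ and $C^2p(C^2)=X^Tp(Q)TYB^{-1}$. Since the polynomial above has the form $1-(1-z)\tilde p(z)$, its normalization is $p(1)=1$; that is, it lies in $\Pi_j$ as a polynomial in $1-z$. Hence $C^2p(C^2)$ is a valid residual polynomial of degree at most $j+1$ in $AP_2$.

By (7) and (8), $\|XD^{-1/2}\|\le1$, $\|YD^{-1/2}\|\le1$ and $\|D^{1/2}B^{-1}D^{1/2}\|\le1/\delta$. The relative residual after $j+1$ steps is thus at most $\|p(Q)\|/\delta$. The claim follows from $2(1+\varepsilon)^2\le3$. □

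We can now combine the lower and upper bounds. Define

$$\mathcal R_J(\alpha,\ell)=\sup_A\ \inf_{G_0}\ \max_{y\ne0}\ \min_{p\in\Pi_J}\frac{\|p(G_0A)y\|_A}{\|y\|_A}.$$

Here $A$ ranges over symmetric positive definite $H$-matrices of all orders $n\ge2\ell$ with the given $\alpha$. The matrix $G_0$ ranges over all admissible multisplittings with $\omega<2/(1+\alpha)$ whose $\ell+1$ blocks have order at most $3n/(2\ell)$.

**Theorem 4.3.** *If $\ell\ge2$ and $0<1-\alpha\le\min\{10^{-6},1/\ln\ell\}$, then*

$$\frac14\Big(\frac{1-\alpha}{\ln\ell}\Big)^{1/4}\le\liminf_{J\to\infty}\frac{-\ln\mathcal R_J}{J}\le\limsup_{J\to\infty}\frac{-\ln\mathcal R_J}{J}\le32\Big(\frac{1-\alpha}{\ln\ell}\Big)^{1/4}.$$

*Proof.* Apply Theorem 4.1 with $\theta=1/2$. Each CG step raises the degree in $G_0A$ by two, so the lower limit is at least $\sqrt{2\varepsilon}$. The first inequality follows from $4+\ln(2\ell)\le8\ln\ell$.

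For the last inequality, apply Theorem 2.6(a) with $\beta=3/(2\ell)$. Then $0.4\ln\ell\le\Lambda\le\ln\ell$, and its assumptions hold. The spectrum of the matrix in Example 2.2 lies in $[1-\alpha,2]$. Passing to the $A$-norm therefore costs at most the factor $\sqrt{(1-\alpha)/2}$, which does not depend on $J$. □

## 5. Concluding remarks

For symmetric positive definite $H$-matrices, balanced blocks and the parameter range of [5], Theorem 4.3 determines the best worst-case rate up to an absolute constant when $\alpha$ is close to one. Asymptotically, the number of preconditioner applications per digit has order $(\ln\ell/(1-\alpha))^{1/4}$. It is attained with $s=2$ and an empty last block. By Theorem 2.6(b), the SOR-like preconditioner with $\omega$ bounded away from 2 needs at least order $(1-\alpha)^{-1/2}$ applications per digit in the worst case, whatever the partition and ordering. CG with diagonal scaling already achieves that order.

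The upper bounds count parallel steps, not arithmetic work. They use exact block solves, and we give no efficient procedure for Step 1 of Algorithm 1. The matrices in the lower bound are dense and very large, and their order depends on $J$. Three questions remain open: whether a bounded number of nonzeros per row suffices for the lower bound, what SSOR-like splittings achieve for $\omega\ge2/(1+\alpha)$, and whether the GMRES rate in Theorem 4.2 is optimal for nonsymmetric matrices.
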